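# How premature is the convergence of the (1+1)-ES in noisy spherical environments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jebalia and Auger proved that the scale-invariant (1+1)-ES stops at a non-optimal point of the sphere when the noise is proportional to the step-size and has a finite negative lower bound. We determine how close to the optimum it gets. We assume a doubling condition at the lower edge of the noise and let the normalized step-size $\sigma$ tend to $0$, in a dimension $d=O(1/\sigma)$. Let $-\theta$ be the lower bound of the noise relative to the norm of the parent. For $\theta<1$, the log-distance gained is $\exp\big(((1-\theta)^2+o(1))/(2\sigma^2)\big)$ and has an exponential limit law. For $\theta=1$, the ratio of final to initial distance is asymptotically uniform on $[0,\sigma^{2/3}]$. For $\theta>1$, this ratio stays bounded away from $0$ in probability, and in fixed dimension this holds uniformly over all $\sigma>0$. When step-size and noise strength are both proportional to $1/d$, we also find the exact time scale, $\exp(\Theta(d^2))$, on which this noise model departs from fitness-proportional noise.

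## 1 Introduction

Evolution Strategies (ESs) minimize a function on $\mathbb R^d$ by comparing random perturbations of a current point [10]. The basic test case for their theory is the sphere function $\|x\|$, with a step-size equal to $\sigma$ times the distance to the optimum. Without noise, this scale-invariant (1+1)-ES converges linearly: the log-distance decreases in proportion to the number of iterations.

Two noise models are classical here. In the model **pf**, the noise is proportional to the fitness of the evaluated point. In the model **pss**, it is proportional to the step-size, hence to the norm of the parent. Arnold and Beyer [2] used the second as an approximation of the first for $d\to\infty$, with Gaussian noise. They studied the overvaluation of a parent that is never reevaluated.

Jebalia and Auger [6] showed that the models differ in finite dimension. If the noise has a finite negative lower bound, the algorithm almost surely gets stuck under **pss**, however weak the noise. Later work concentrated on **pf**. There, under regularity assumptions, the algorithm converges if the relative noise has a lower bound above $-1$ and diverges if it can fall below $-1$ [7, 8]. Optimization without reevaluation has recently been analyzed on bit strings [1], and premature convergence caused by a collapsing step-size in [4, 5]. To our knowledge, no estimate was known for the point at which the algorithm stops under **pss**.

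In this paper we give sharp lower bounds on the final distance, with matching upper bounds. The theorem of [6] turns out to cover three very different behaviors, and the threshold between them is the same value $-1$ as for **pf**. We also reconcile [2] and [6] for lower bounded noise satisfying our doubling condition. With $\sigma=\sigma^*/d$ and a noise strength proportional to $1/d$, both models have asymptotically the same rate during $\exp((1+o(1))d^2/(2\sigma^{*2}))$ iterations, and no longer.

Section 2 introduces the underlying Markov chain, and Section 2.2 states the results. Section 3.1 collects one-step estimates. Sections 3.2 to 3.6 contain the proofs.

## 2 Premature convergence of the (1+1)-ES and Markov chains

At iteration $n$, the parent $X_n$ produces the offspring $\tilde X_n=X_n+\sigma\|X_n\|\mathcal N_n$, where $\mathcal N_n$ is a standard Gaussian vector. The offspring receives the value

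$$\|\tilde X_n\|+\sigma_\epsilon\|X_n\|\mathcal B_n\quad(\textbf{pss})\qquad\text{or}\qquad\|\tilde X_n\|(1+\sigma_\epsilon\mathcal B_n)\quad(\textbf{pf}).$$

Here $\sigma_\epsilon>0$, the $\mathcal B_n$ are copies of a variable $\mathcal B$, and all the $\mathcal N_n,\mathcal B_n$ are independent. The offspring replaces the parent if its value is at most the stored value $F_n$ of the parent. We normalize $\|X_0\|=1$ and take $F_0=1+\sigma_\epsilon\mathcal B$, with one more independent copy of the noise. The model is **pss** unless stated otherwise.

**Assumption 1.** *The law of $\mathcal B$ is fixed and satisfies:*

1. *Its essential infimum $m_{\mathcal B}$ is finite and strictly negative.*
2. *There is $C$ such that $P(\mathcal B\le m_{\mathcal B}+2u)\le C\,P(\mathcal B\le m_{\mathcal B}+u)$ for all $u>0$.*

The second condition holds for uniform and truncated Gaussian laws, for shifted Beta and Gamma laws, and whenever there is an atom at $m_{\mathcal B}$. No density or moment is required.

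### 2.1 The chain of accepted offspring

As in [3, 6], we normalize by the norm of the parent. Put

$$\theta=-\sigma_\epsilon m_{\mathcal B},\quad U_n=\sigma_\epsilon(\mathcal B_n-m_{\mathcal B}),\quad R_n=\frac{\|\tilde X_n\|}{\|X_n\|},\quad V_n=R_n+U_n-\theta,\quad Y_n=\frac{F_n}{\|X_n\|}.$$

By isotropy, the $(R_n,U_n)$ are i.i.d. copies of a pair $(R,U)$ of independent variables, with $R=\|e_1+\sigma\mathcal N\|$ and $U\ge0$. The offspring is accepted if and only if $V_n\le Y_n$, and then

$$\|X_{n+1}\|=R_n\|X_n\|,\qquad F_{n+1}=V_n\|X_n\|,\qquad Y_{n+1}=V_n/R_n.\tag{1}$$

Let $H(y)=P(V\le y)$. A state $y\le-\theta$ is *frozen*, since $H(y)=0$. For $y>-\theta$ we have $H(y)>0$, and the next accepted pair has the law $P_y=P(\,\cdot\mid V\le y)$. We write $x_k$ and $y_k$ for the norm and the state after $k$ acceptances. A *step* is a transition of this chain, and $K$ is the total number of steps.

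The following is the premature convergence theorem of [6]. We include a proof because our assumptions differ.

**Proposition 1.** *Almost surely $K<\infty$, so $X_n$ is eventually equal to some $X_\infty\neq0$.*

*Proof.* Let $r_*=\theta/(1+\theta)$. If $R+U\le r_*$, then $V/R\le-\theta$. Each step therefore freezes the chain with probability at least $\min\{1,H(r_*-\theta)/H(y)\}\ge H(r_*-\theta)>0$. □

### 2.2 Main results

The *small-step limit* means that $\sigma\to0$, with a dimension $d=d(\sigma)$ such that $\sigma d$ stays bounded. It includes fixed $d$ and the usual scaling $\sigma=\sigma^*/d$. Let

$$D=-\ln\|X_\infty\|,\qquad q=H(0).$$

Thus $q$ is the probability that an offspring receives a non-positive value.

**Theorem 1 (Below the threshold).** *Under Assumption 1, consider the small-step limit. Let $\sigma_\epsilon$ be fixed or depend on $\sigma$, with $\theta\to\theta_0\in[0,1)$ and $\liminf\theta/\sigma>0$. Then $\sigma^2\ln(1/q)\to I:=(1-\theta_0)^2/2$, and there are rates $c_\sigma>0$ with $\sigma^2\ln c_\sigma\to0$ such that:*

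1. *If $n=n(\sigma)$ satisfies $\liminf\sigma^2\ln n>0$ and $nq\to0$, then $\ln\|X_n\|/(nc_\sigma)\to-1$ in probability.*
2. *The variable $qD/c_\sigma$ converges in law to an exponential variable with mean $\prod_{j\ge1}(1-\theta_0^{\,j})$.*

*In particular, $\sigma^2\ln\ln(1/\|X_\infty\|)\to I$ in probability.*

*Proof.* See Section 3.2. □

**Theorem 2 (Separation of the two models).** *Under Assumption 1, let $\sigma=\sigma^*/d$ and $\sigma_\epsilon=\sigma_\epsilon^*/d$, with $\sigma^*,\sigma_\epsilon^*>0$ fixed and $d\to\infty$. Then $\ln(1/q)\sim d^2/(2\sigma^{*2})$. There is $c^*>0$ such that, for every $n=n(d)\to\infty$, in probability,*

$$\frac dn\ln\|X_n\|\to\begin{cases}-c^*&\text{for }\textbf{pf},\\-c^*&\text{for }\textbf{pss}\text{ if }nq\to0,\\0&\text{for }\textbf{pss}\text{ if }nq\to\infty.\end{cases}$$

*For* **pss**, *$dqD/c^*$ converges in law to a standard exponential variable.*

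*Proof.* See Section 3.3. □

**Theorem 3 (At the threshold).** *Under Assumption 1, let $\theta=1$. In the small-step limit, $\sigma^{-2/3}\|X_\infty\|$ converges in law to the uniform distribution on $[0,1]$.*

*Proof.* See Propositions 5 and 6. □

**Theorem 4 (Above the threshold).** *Under Assumption 1, fix $\theta>1$. In the small-step limit,*

$$\|X_\infty\|\le1-1/\theta+o_P(1)\qquad\text{and}\qquad\lim_{t\to0}\limsup_{\sigma\to0}P(\|X_\infty\|\le t)=0.$$

*For every fixed $d$, moreover, $\lim_{t\to0}\sup_{\sigma>0}P(\|X_\infty\|\le t)=0$.*

*Proof.* See Section 3.6. □

Consequently, for fixed $d$ and $\sigma_\epsilon$, tuning $\sigma$ can deliver every prescribed precision with probability arbitrarily close to one if and only if $\theta\le1$.

## 3 Metastability and freezing

### 3.1 Basic estimates and definitions

Unless stated otherwise, we work in the small-step limit, with $\sigma$ small enough and $\theta$ bounded. The positive constants $c,C$ may change from line to line and depend neither on $\sigma$ nor on the current state. The symbols $O_P$ and $o_P$ denote orders in probability.

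Let $\Phi$ and $G$ be the distribution functions of $R$ and $U$. Put $\lambda=\Phi'/\Phi$ and $\xi=(R-1)/\sigma$. Since $G(\theta)=P(\mathcal B\le0)>0$, Assumption 1 gives $\beta>0$ such that

$$G(tu)\le Ct^\beta G(u),\qquad G(u)\ge c\min(1,u/\theta)^\beta\qquad(t\ge1,\ u>0).\tag{2}$$

**Lemma 1.**

(a) *For all $\sigma$ and $d$, we have $r\lambda(r)\le d+1/(4\sigma^2)$ for $r>0$, and*
$$\frac{1-r}{\sigma^2}\le\lambda(r)\le\frac{1-r}{\sigma^2}+\frac dr+\frac1{1-r}\qquad(0<r<1).$$

(b) *We have $Ee^{|\xi|}\le C$, and $\liminf P(\xi\le-A)>0$ for every $A$.*

(c) *Uniformly for $\sigma^3\le y+\theta\le1-\sigma$,*
$$-\ln H(y)=\frac{(1-\theta-y)^2}{2\sigma^2}+O\big(\sigma^{-1}\ln(1/\sigma)\big).$$

*Proof.* (a) Let $\phi$ be the density of $Z=e_1+\sigma\mathcal N$. The centered ball of radius $r+s$ contains the ball of radius $r$ centered at $se_1$. For $\|z\|\le r$,
$$\phi(z+se_1)\ge\phi(z)\exp\big((2s(1-r)-s^2)/(2\sigma^2)\big).$$
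Integrating and letting $s\downarrow0$ gives the lower bound. That bound implies $E[r-R\mid R\le r]\le\sigma^2/(1-r)$.

Differentiating $\Phi(r)=r^d\int_{\|u\|\le1}\phi(ru)\,du$ gives
$$r\lambda(r)=d+\sigma^{-2}E[Z_1-R^2\mid R\le r].$$
Both upper bounds follow from $Z_1-R^2\le R(1-R)$. This is at most $1/4$, and at most $r(1-r)+r(r-R)$ when $R\le r<1$.

(b) With $N_1$ the first coordinate of $\mathcal N$, we have $N_1\le\xi\le N_1+\sigma\|\mathcal N\|^2/2$. The first claim follows by Cauchy–Schwarz from $Ee^{\sigma\|\mathcal N\|^2}=(1-2\sigma)^{-d/2}\le C$. For the second, note that $\sigma(\|\mathcal N\|^2-N_1^2)$ has bounded mean and is independent of $N_1$.

(c) Put $r=y+\theta$. Since $R\ge1+\sigma N_1$, we have $H(y)\le\Phi(r)\le e^{-(1-r)^2/(2\sigma^2)}$. Conversely, $H(y)\ge G(\sigma^3/2)\,\Phi(r-\sigma^3/2)$. Bound the first factor by (2). For the second, integrate the upper bound on $\lambda$ up to $1-\sigma$, and use $\Phi(1-\sigma)\ge c$. □

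**Lemma 2.** *Let $r=y+\theta>0$.*

(a) *For all $\sigma$, $d$ and $0<s\le1/2$, $\ P_y(0<V/R+\theta\le s)\le2s\,(d+1/(4\sigma^2))$.*

(b) *If $r\ge\sigma^3$, then $E_y(\ln R)^2\le C\sigma^{-4}$.*

(c) *Suppose $w:=1-r>0$, and put*
$$S=y-V,\qquad\mu=\sigma^2/w,\qquad T=(S+U)/\mu,\qquad\mathcal E=\ln\big(\Phi(r-U)/\Phi(R)\big),$$
*so that $R=1-w-S-U$. Under $P_y$, the variable $\mathcal E$ is standard exponential, $P_y(T>t)\le Ce^{-ct}$, and*
$$\frac S\mu\le\mathcal E\le(1+\chi)\frac S\mu,\qquad\chi=\frac{S+U}w+\frac{d\sigma^2}{wR}+\frac{\sigma^2}{w^2}.$$

(d) *If $\sigma\le w\le1/4$, then $E_y|\mathcal E-S/\mu|\le C\sigma/w$.*

*Proof.* Under $P_y$, the law of $U$ is proportional to $\Phi(r-u)G(du)$. Given $U$, the variable $R$ is conditioned on $R\le r-U$.

(a) Given $U$, the density of $\ln R$ is at most $d+1/(4\sigma^2)$ by Lemma 1(a). Since $V/R+\theta=1+\theta-(\theta-U)/R$, the event confines $\ln R$ to an interval of length at most $2s$.

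(b) We have $\Phi(u)\le P(|1+\sigma N_1|\le u)\le u/\sigma$. With Lemma 1(c), this gives $P_y(R\le e^{-s})\le e^{-s+C/\sigma^2}$. The positive part of $\ln R$ is controlled by Lemma 1(b), because conditioning on acceptance makes $R$ stochastically smaller.

(c) Given $U$, the ratio $\Phi(R)/\Phi(r-U)$ is uniform on $[0,1]$. The two inequalities follow from $\mathcal E=\int_R^{R+S}\lambda$ and Lemma 1(a). It remains to bound the tail of $U/\mu$, and we may assume $\mu<r$. For $j\ge1$, Lemma 1(a) and (2) give
$$P_y\big(j\mu<U\le(j+1)\mu\big)\le\frac{\Phi(r-j\mu)\,G((j+1)\mu)}{\Phi(r-\mu)\,G(\mu)}\le Ce^{-j}(j+1)^\beta.$$

(d) If $R\ge1/2$, then $\chi\le C(1+T)\sigma/w$. Otherwise $S+U>1/4$, so $1\le4T\sigma/w$. In both cases $0\le\mathcal E-S/\mu\le C\mathcal E(1+T)\sigma/w$. □

### 3.2 Model pss: exponentially long linear convergence for $\theta<1$

We split the run into cycles, each of which has a small chance of being the last. This is the classical route to exponential limit laws [9].

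Fix $v_0\in(0,1-\theta_0)$ and $\kappa>1$ with $\kappa(v_0+\theta_0)<1$. Put $h=\sigma^2/(1-\theta)$ and $p=H(v_0)$. Since $R\le V+\theta$, an accepted offspring with $V>0$ produces a state

$$V/R\ge V/(V+\theta)\ge\kappa\min(V,v_0).\tag{3}$$

Call a parent *free*, *trapped* or *lost* according as it was accepted with $V>v_0$, $0<V\le v_0$ or $V\le0$. The initial parent has $Y_0\ge1-\theta>\kappa v_0$ and counts as free. All successors of a lost parent are lost.

An *entry* is an iteration with a free parent and $V\le v_0$. By (3), its offspring is always accepted. Hence successive iterations with a free parent are entries independently, with probability $p$. At an entry, $(R,U)$ has law $P_{v_0}$ independently of the past, and it determines the new state.

Cycle $j\ge1$ starts with the $j$-th entry and ends just before the next one. Cycle $0$ precedes the first entry. A cycle is *fatal* if it contains a lost parent. The cycles $j\ge1$ are i.i.d. up to and including the first fatal one. We write $\rho/p$ for the probability that such a cycle is fatal.

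We need three estimates on $H$. First, $H(y)=E\,\Phi(y+\theta-U)$ and Lemma 1(a) give

$$H(y')\ge H(y)\,e^{c(y'-y)/h}\qquad(0\le y\le y'\le\kappa v_0).\tag{4}$$

Second, splitting into the intervals $(jh,(j+1)h]$ and using (4), we get for large integers $A$

$$E\big[1/H(\kappa V);\ Ah<V\le v_0\big]\le\sum_{j\ge A}e^{-c((\kappa-1)j-1)}\le Ce^{-cA}.\tag{5}$$

Third, apply Lemma 2(c) at $y=th$, with $t$ in a compact set. Uniformly in $t$, we have $\mu\sim h$, $R=\theta+O_P(\sigma^2)$ and $\chi\le C+o_P(1)$. If $\theta_0>0$, then $\chi=o_P(1)$, so $S/h$ is asymptotically standard exponential. Since $q/H(th)=P_{th}(S\ge th)$ for $t\ge0$, it follows that

$$\limsup H(th)/q\le e^{Ct},\qquad\text{and}\qquad H(th)/q\to e^t\ \text{ if }\theta_0>0.\tag{6}$$

**Proposition 2.** *We have $\rho/q\to\prod_{j\ge1}(1-\theta_0^{\,j})^{-1}$.*

*Proof.* Let $\psi(y)$ be the probability that a trapped parent with state $y$ leads to a lost parent before a free one. Conditioning on one step gives

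$$\rho=q+E[\psi(V/R);\,0<V\le v_0],\qquad\psi(y)\le\rho/H(y).$$

By (3) and (5), the range $V>Ah$ contributes at most $Ce^{-cA}\rho$ to the expectation. Thus $\rho\le H(Ah)+Ce^{-cA}\rho$. Taking $A$ large and using (6), we obtain $q\le\rho\le Cq$. Therefore

$$\rho/q=1+q^{-1}E[\psi(V/R);\,0<V\le Ah]+O(e^{-cA}).\tag{7}$$

Moreover, $\psi(y)\le Ce^{-c\min(y,v_0)/h}$ by (4).

Suppose $\theta_0=0$ and fix $t>0$. On $V>th$, the first inequality in (3) shows that $V/(Rh)\to\infty$ uniformly, so $\psi(V/R)\to0$. By (6) and (7), $\limsup\rho/q\le e^{Ct}+O(e^{-cA})$. Now let $t\to0$ and $A\to\infty$.

Suppose $\theta_0>0$. Draw a first offspring from $P_{Ah}$, and let $t_0,t_1,\dots$ be the successive accepted values of $V/h$. By the estimates preceding (6), their finite-dimensional laws converge to those of

$$t_0=A-\mathcal E_0,\qquad t_{k+1}=t_k/\theta_0-\mathcal E_{k+1},$$

with i.i.d. standard exponential variables $\mathcal E_k$. Put $W=\sum_{j\ge1}\theta_0^{\,j}\mathcal E_j$. The limit sequence becomes negative if $t_0<W$ and tends to $+\infty$ if $t_0>W$. Equality has probability zero. Our bound on $\psi$ controls the chance of becoming lost after $t_k$ has become large. So the probability of reaching a lost parent before a free one tends to $P(t_0<W)$.

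The first two terms on the right of (7) add up to $H(Ah)/q$ times this probability. Their limit is $e^AP(A-\mathcal E_0<W)=Ee^{\min(A,W)}$. Letting $A\to\infty$ gives $Ee^W=\prod_j(1-\theta_0^{\,j})^{-1}$. □

Let $L_j$ be the decrease of $\ln\|X_n\|$ during a non-fatal cycle $j$. For any cycle, let $\hat L_j$ be the sum of $|\ln R|$ over its steps, up to and including the first one that produces a lost parent, if there is one. Put $\Lambda=\sigma^{-3}/p$.

**Proposition 3.** *Every non-fatal cycle $j\ge1$ has $L_j\ge\ln\kappa$. We have $E\hat L_0^2+E\hat L_1^2\le C\Lambda^2$. The sum of $|\ln R|$ over all steps that produce lost parents is $O_P(\sigma^{-3})$.*

*Proof.* Let $x$ and $x'$ be the norms of the parents at two consecutive entries. The stored value is at most $v_0x$ after the first entry. By (3), it is at least $\kappa v_0x'$ before the second. It never increases, so $x'\le x/\kappa$.

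Next we count the steps of a cycle. From a trapped parent, the next accepted $V$ lies in $(0,h]$ with probability at most $1-q/H(h)\le1-c$. Suppose the parent was accepted with a value $v\in(h,v_0]$. By (3) and (4), the next value then exceeds $\kappa'v$ with probability at least $1-e^{-cv/h}$, where $\kappa'=(1+\kappa)/2$. Since $\prod_{i\ge0}(1-e^{-c\kappa'^i})>0$, a trapped parent leads to a free or a lost one within $C\ln(1/\sigma)$ steps with probability at least $c$. A free phase lasts a geometric number of iterations with parameter $p$.

Hence the number $J$ of steps until the next entry or the first lost parent is a stopping time with an exponential tail on the scale $\ln(1/\sigma)+1/p$. Lemma 2(b) and Minkowski's inequality give

$$\|\hat L_j\|_2\le C\sigma^{-2}\sum_{k\ge1}P(J\ge k)^{1/2}\le C\Lambda\qquad(j=0,1).$$

Finally, the first lost parent is the first offspring with $V\le0$, so it has law $P_0$. By Lemma 2(c), its value satisfies $\sigma^2/|V|=O_P(1)$. From then on $R\le\theta$, so each step multiplies $|y_k|$ by at least $1/\theta$. Freezing therefore takes $O_P(\ln(1/\sigma))$ steps. By Lemma 2(a), each of them produces a state with $0<y+\theta<\sigma^3$ with probability $O(\sigma)$. Until that happens, Lemma 2(b) bounds the conditional mean of $|\ln R|$ by $C\sigma^{-2}$. □

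*Proof of Theorem 1.* Lemma 1(c) gives $\sigma^2\ln(1/q)\to I$ and $\sigma^2\ln(1/p)\to\delta:=(1-\theta_0-v_0)^2/2$. Choose $v_0$ so that $8\delta<I$. Let $m$ be the mean of $L_1$ given that the cycle is not fatal, and set $c_\sigma=pm$. By Proposition 3,

$$p\ln\kappa\le c_\sigma\le C\sigma^{-3}.\tag{8}$$

*Part 2.* The number $N$ of non-fatal cycles $j\ge1$ is geometric, and $N\rho/p$ tends in law to a standard exponential variable. Since $3\delta<I$, we have $\Lambda^2=o(p/\rho)$. Chebyshev's inequality, applied given $N$, yields $L_1+\dots+L_N=Nm(1+o_P(1))$. Also, for every $\eta>0$,

$$P\Big(\max_{0\le j\le N+1}\hat L_j>\eta p/\rho\Big)\le\Big(1+\frac p\rho\Big)\frac{C\Lambda^2}{(\eta p/\rho)^2}\to0.$$

Since the $L_j$ are positive and $m\ge\ln\kappa$, Proposition 3 now gives

$$D=Nm+o_P(c_\sigma/\rho),\qquad\sup_n\big|\ln\|X_n\|\big|=O_P(c_\sigma/\rho).\tag{9}$$

Proposition 2 completes the proof of part 2.

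*Part 1.* Assume first that $\sigma^2\ln n\ge4\delta$ and $nq\to0$. By (6), for fixed $A$, with probability tending to one none of the first $n$ offspring has $V\le Ah$. By (3) and (5), the expected time spent at the other trapped parents created before $n$ is at most $Cne^{-cA}$. So $n(1-o_P(1))$ of the first $n$ iterations have a free parent, and $np(1+o_P(1))$ of them are entries.

With probability tending to one, none of the first $2np$ cycles is fatal, since $n\rho\to0$. As $\Lambda^2=o(np)$, their largest $\hat L_j$ is $o_P(np)$, and so is $\hat L_0$. Apply Chebyshev's inequality to the sums of the first $(1\pm\eta)np$ positive variables $L_j$, and let $\eta\to0$. This gives $-\ln\|X_n\|=npm(1+o_P(1))$.

Taking $n=\lfloor q^{-1/2}\rfloor$ shows that any two admissible choices of $v_0$ give asymptotically equivalent rates $c_\sigma$. Since $\delta$ can be made arbitrarily small, part 1 follows in full, and (8) gives $\sigma^2\ln c_\sigma\to0$. □

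### 3.3 Models pss and pf: a common rate in high dimension

*Proof of Theorem 2.* Put $\omega_n=d(Y_n-1)$. In the model **pss**, an offspring is accepted when $d(R-1)+\sigma_\epsilon^*\mathcal B\le\omega$, and the new state is $\sigma_\epsilon^*\mathcal B/R$. In the model **pf**, it is accepted when $d(R-1)+\sigma_\epsilon^*\mathcal BR\le\omega$, and the new state is $\sigma_\epsilon^*\mathcal B$.

As $d\to\infty$, $d(R-1)$ tends in law to a Gaussian variable $\zeta$ with mean $\sigma^{*2}/2$ and variance $\sigma^{*2}$. The limit chain accepts when $\zeta+\sigma_\epsilon^*\mathcal B\le\omega$ and then moves to $\sigma_\epsilon^*\mathcal B$. It is the analogue for our noise of the overvaluation process in [2].

Suppose first, for **pss** only, that $n\le e^{1/(16\sigma^2)}$. Since $\Phi(1/2)\le e^{-1/(8\sigma^2)}$, we may replace $R$ by $\max(R,1/2)$ in that model. All three chains then stay above $-M$, where $M=2\sigma_\epsilon^*|m_{\mathcal B}|$. The event $\{d(R-1)\le-M,\ \mathcal B\le0\}$, or its analogue with $\zeta$, forces acceptance from every state. Its probability has a positive limit. After an initial block, its occurrences cut each chain into i.i.d. blocks of geometric length.

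Ties have probability zero in the limit chain. So the sum of $d\ln R$ over the accepted offspring of a block converges in law to the corresponding sum of the $\zeta$. The variable $d\ln R$ is bounded in $L^2$, by Lemma 1(b) and the bound $\Phi(u)\le\min(u/\sigma,e^{-1/(8\sigma^2)})$ for $u\le1/2$. Hence the block sums of $d|\ln R|$ are bounded in $L^2$, and the block means converge. Chebyshev's inequality gives $(d/n)\ln\|X_n\|\to-c^*$ for both models, where $-c^*$ is the long-run average per iteration of the accepted $\zeta$.

In the limit chain, the sum of the accepted $\zeta_j$ with $j<n$ equals

$$\omega_0-\omega_n-\sum_{j<n}(\omega_j-\zeta_j-\sigma_\epsilon^*\mathcal B_j)^+.$$

Therefore $c^*\ge E(-M-\zeta-\sigma_\epsilon^*\mathcal B)^+>0$.

Theorem 1 applies with $\theta_0=0$. Its first part, at $n=\lfloor e^{1/(16\sigma^2)}\rfloor$, shows that $dc_\sigma\to c^*$. It then covers all larger $n$ with $nq\to0$. The remaining claims follow from its second part and from (9). □

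### 3.4 Model pss: the initial phase for $\theta\ge1$

From now on $\theta\ge1$ is fixed. Put $w_k=1-\theta-y_k$, so that the chain is frozen exactly when $w_k\ge1$. We index the variables of Lemma 2 by steps. By (1), $w_{k+1}=-(\theta\sigma\xi_k+U_k)/R_k$. For $0<w_k<1$ this becomes

$$w_{k+1}=\frac{\theta(w_k+S_k)+(\theta-1)U_k}{1-w_k-S_k-U_k}\ge\theta w_k.\tag{10}$$

For a fixed $A\ge1$, let $\tau=\min\{k:w_k\ge A\sigma\}$.

**Proposition 4.** *We have $x_\tau\to1$ in probability and $w_\tau=O_P(\sigma)$.*

*Proof.* In this proof only, constants may depend on $A$. Consider a state $y$ with $a:=-w>-A\sigma$, and put $b=a^++\sigma$. Acceptance means $\sigma\xi+U\le a$. By (2), its probability given $\xi$ is at most $C(1+|\xi|)^\beta G(b)$. It is guaranteed if $\xi\le-A-1$ and $U\le b$. Lemma 1(b) thus gives $cG(b)\le H(y)\le CG(b)$, and

$$P_y(|\xi|>t)\le Ce^{-t/2},\qquad P_y(\xi\le-A-1,\ U\le u)\ge c(u/b)^\beta\quad(0<u\le b).\tag{11}$$

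The event $\mathcal A=\{\xi\le-A-1,\ U\le\sigma\}$ is accepted from every such state and leads to $w\ge A\sigma$.

Let $\eta=2\sigma\ln(1/\sigma)$. Kill the chain at $\tau$ or at the first step with $|R-1|>\eta$, and set $a=0$ after killing. On survival, $U\le a^++\eta$, and the next value of $a$ satisfies $a'\le(U+\theta\eta)/(1-\eta)$. Using (11) with $u=b/2$, we get

$$E_y\,a'^+\le(1-c)a^++C\eta.$$

By Jensen's inequality, $\ln(1+a^+/\eta)$ has drift at most $-c$ when $a>C_1\eta$, for a suitable $C_1$. It has drift at most $C$ otherwise. When $a\le C_1\eta$, (11) with $u=\sigma$ shows that the next step kills the chain with probability at least $c(\sigma/\eta)^\beta$. The expected lifetime given $a_0$ is therefore at most $C\ln(1+a_0/\eta)+C(\eta/\sigma)^\beta$.

The variable $a_0$ has the fixed law of $U$. So with probability tending to one the lifetime is at most $\sigma^{-1/2}$, and by (11) none of these steps has $|R-1|>\eta$. In that case $|\ln x_\tau|\le2\eta\sigma^{-1/2}\to0$.

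Finally, fix $M$. An offspring leading to $w\ge M\sigma$ has $U\le\theta\sigma|\xi|$ and, for small $\sigma$, $|\xi|\ge M/(2\theta)$. This has probability at most $CG(\sigma)e^{-cM}$ per iteration, whereas $P(\mathcal A)\ge cG(\sigma)$. The phase ends no later than the first occurrence of $\mathcal A$. Hence $\limsup P(w_\tau\ge M\sigma)\le Ce^{-cM}$. □

For $k\ge\tau$ the stored value is negative. Its modulus $f_k=x_k(\theta-1+w_k)$ satisfies

$$f_{k+1}=f_k+x_kS_k,\qquad x_{k+1}=x_k(1-w_k-S_k-U_k)\qquad(\tau\le k<K).\tag{12}$$

We also put $\nu_k=\sigma^2/w_k^2$, which is at most $A^{-2}$.

### 3.5 Model pss: the exponent 2/3 for $\theta=1$

Let $z_k=1/w_k=x_k/f_k$. Then $\|X_\infty\|=f_Kz_K$ with $z_K\in(0,1]$, so Theorem 3 follows from the next two propositions. By (12),

$$z_{k+1}=z_k-1-\Delta_k,\qquad\Delta_k=\frac{z_k^2S_k+z_kU_k}{1+z_kS_k}\in[0,\sigma^2z_k^3T_k].\tag{13}$$

In particular $K-\tau\le1/\sigma$.

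**Proposition 5.** *We have $f_K^3/\sigma^2\to1$ in probability.*

*Proof.* We show that $M_k=f_k^3/\sigma^2+x_k^3$ is almost conserved. By (12), $M_{k+1}-M_k=g_kQ_k$, where

$$g_k=x_k^3w_k,\qquad Q_k=\frac{(1+\nu_kS_k/\mu_k)^3-1}{\nu_k}-(1+\nu_kT_k)(1+R_k+R_k^2).$$

By Lemma 2(c), the conditional second moment of $Q_k$ is bounded. By Lemma 2(c, d) and $1-R_k\le w_k(1+T_k)$, each of its two terms has conditional mean $3+O(\sigma/w_k+w_k)$. For $w_k>1/4$ this only requires boundedness.

Work given the past at $\tau$, on the event $x_\tau\le2$. Let $K'$ be the first $k\ge\tau$ with $k=K$ or $f_k>\sigma^{1/2}$. We have $g_k\le x_k^3-x_{k+1}^3$ and $f_k\le x_k-x_{k+1}$. Summing over $\tau\le k<K'$ gives

$$\sum g_k\frac\sigma{w_k}\le\frac8A,\qquad\sum g_kw_k=\sum x_kf_k^2\le4\sigma^{1/2},\qquad\sum g_k^2\le32\sigma^{1/2}.$$

Separating the drift from the martingale part, we obtain $E|M_{K'}-M_\tau|\le C/A+C\sigma^{1/4}$, with $C$ independent of $A$.

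By Proposition 4, $M_\tau\to1$ in probability. If $M_{K'}\le3$, then $f_{K'}<\sigma^{1/2}$, so $K'=K$ and $x_K\le f_K<\sigma^{1/2}$. Thus $\limsup P(|f_K^3/\sigma^2-1|>\eta)\le C/(A\eta)$ for $0<\eta<1$. Since $f_K$ does not depend on $A$, the claim follows. □

**Proposition 6.** *The variable $z_K$ converges in law to the uniform distribution on $[0,1]$.*

*Proof.* Take $A=1$, fix $b>0$, and define $L$ by $\sigma^4L^7=b$. With probability tending to one, $z_\tau>L$. A step from above $L$ to below $L/2$ requires $S+U>1/(2L)$. Since $\mu\le\sigma$, it has probability at most $Ce^{-c/(\sigma L)}$. There are at most $1/\sigma$ steps, so the chain visits $[L/2,L]$ with probability tending to one. We restart the index at the first such visit. The estimates below are uniform in $z_0\in[L/2,L]$.

By (13), $|\Delta-\sigma^2z^3\mathcal E|\le zU+z^3S^2+\sigma^2z^3|\mathcal E-S/\mu|$. Lemma 2 therefore gives

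$$E_y|\Delta-\sigma^2z^3\mathcal E|\le C(\sigma^2z^2+\sigma^3z^4)\qquad(1<z\le L),\tag{14}$$

where for $z<4$ part (c) alone suffices. The $\mathcal E_k$ are i.i.d. standard exponential variables, and we continue them with independent copies after freezing.

Define $\bar z_0=z_0$ and $\bar z_{k+1}=\bar z_k-1-\sigma^2\bar z_k^3$. Let $\ell\le L$ be the first index with $\bar z_\ell\le\sigma^{-1/4}$. As $\sigma^2L^3\to0$, these decrements lie in $[1,2]$. Put

$$W_k=\sum_{j<k}\sigma^2\bar z_j^3(\mathcal E_j-1).$$

The variance $\sum_{j<\ell}\sigma^4\bar z_j^6$ of $W_\ell$ lies in $[cb,b]$, with $c$ an absolute constant. Kolmogorov's inequality gives $\max_{k\le\ell}|W_k|=O_P(1)$.

Let $e_k=\bar z_k-z_k$, and take maxima over $k\le\min(\ell,K)$. Subtracting the two recursions yields

$$\max|e_k-W_k|\le3\sigma^2L^2\Big(\sum_{j<\ell}\mathcal E_j\Big)\max|e_k|+\sum_{j<\min(\ell,K)}|\Delta_j-\sigma^2z_j^3\mathcal E_j|.$$

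The coefficient of $\max|e_k|$ is $O_P(\sigma^{2/7})$. By (14), the last sum has mean at most $C(\sigma^2L^3+\sigma^3L^5)=O(\sigma^{1/7})$. It follows that $\max|e_k|=O_P(1)$ and $\max|e_k-W_k|=o_P(1)$.

In particular, $K>\ell$ and $z_\ell\le2\sigma^{-1/4}$ with probability tending to one. By (13), the remaining sum $\sum_{\ell\le k<K}\Delta_k$ then has conditional mean $O(\sigma)$. Hence

$$z_K\equiv\bar z_\ell-W_\ell+o_P(1)\pmod 1.$$

For every integer $j\ne0$, this gives

$$|Ee^{2\pi ijz_K}|\le\prod_{k<\ell}(1+4\pi^2j^2\sigma^4\bar z_k^6)^{-1/2}+o(1)\le(1+cb)^{-1/2}+o(1).$$

Since $b$ is arbitrary, all non-zero Fourier coefficients tend to zero. So $z_K$ is asymptotically uniform modulo one, and it lies in $(0,1]$. □

### 3.6 Model pss: bounded progress for $\theta>1$

*Proof of Theorem 4.* By Proposition 4, $f_\tau\to\theta-1$ in probability. By (10), the $\mu_k$ decrease geometrically from $\mu_\tau\le\sigma$. Then (12) gives $f_K\to\theta-1$ in probability. Since $w_K\ge1$, we have $x_K\le f_K/\theta$, which is the upper bound.

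*The lower bound for small steps.* We must exclude a last step that lands very near the optimum. Put $\delta_k=w_k/(\theta-1+w_k)\in(0,1)$, so that $x_K=(1+o_P(1))(1-\delta_K)$. It suffices to show that the event $\mathcal D_t=\{\ln\delta_K\ge-t\}$ satisfies $\lim_{t\to0}\limsup_\sigma P(\mathcal D_t)=0$.

By (10), $\ln\delta_{k+1}=\ln\delta_k+\ln\theta+\gamma_k$, where

$$\gamma_k=\ln\Big(1+\frac{S_k+(1-1/\theta)U_k}{w_k}\Big)-\ln\Big(1+\frac{S_k}{\theta-1+w_k}\Big).$$

We have $0\le\gamma_k\le\nu_kT_k$. If $w_k\le w_*:=\min(1,\theta-1)/4$, then also $\gamma_k\ge\min(S_k/w_k,1)/4$. Put $\Gamma_k=\sum_{k\le j<K}\gamma_j$. Since $\nu_{k+1}\le\theta^{-2}\nu_k$, the mean of $\Gamma_k$ given the past at $k$ is at most $C\nu_k$.

Let $s_k\in[0,\ln\theta)$ be $-\ln\delta_k$ reduced modulo $\ln\theta$. Suppose that $t<\frac12\ln\theta$ and $\Gamma_\tau\le\frac12\ln\theta$. The latter fails with probability at most $C/A^2$. On $\mathcal D_t$ we then have $s_k=\Gamma_k-\ln\delta_K$, so

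$$\gamma_k\le s_k\le\Gamma_k+t\qquad(\tau\le k<K).\tag{15}$$

Fix $M\ge1$. Call an index $k\ge\tau$ *close* if $s_k\le2M\nu_k$ and $w_k\le w_*$. This is known before the step from $k$ is made. Take $A$ large in terms of $M$, with $A^2>8M$. By Lemma 2(d), at a close index,

$$P(\gamma_k>s_k\mid\text{past})\ge P(S_k/\mu_k>8M\mid\text{past})\ge e^{-8M-1}-C/A\ge c_M:=\tfrac12e^{-8M-1}.$$

Now fix $\ell$ and consider the indices $\tau\le k<\tau+\ell$. By Proposition 4, (10) and Lemma 2(c), all of them have $w_k=O_P(\sigma)$. Hence they all satisfy $k<K$, $w_k\le w_*$ and $\nu_k\ge t$, outside an event whose probability vanishes as $\sigma\to0$ and then $t\to0$.

By Markov's inequality, at least half of these indices satisfy $\Gamma_k\le M\nu_k$, except with probability $C/M$. On $\mathcal D_t$, (15) makes those indices close. It also forbids $\gamma_k>s_k$ at every close index. Consequently

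$$\lim_{t\to0}\limsup_{\sigma\to0}P(\mathcal D_t)\le C/A^2+C/M+(1-c_M)^{\ell/2}.$$

Let $\ell$, then $A$, then $M$ tend to infinity.

*All step-sizes.* Fix $d$. It remains to prove the lower bound uniformly over $\sigma\ge\sigma_0$, for any given $\sigma_0>0$. In this range, the density of $e_1+\sigma\mathcal N$ varies by a bounded factor on each fixed ball. Write $r=y+\theta$. For $s,u\in(0,1]$ and $r\ge s$,

$$P_y(R\le u)\le\frac{\Phi(u)}{G(s/2)\Phi(s/2)}\le C_su^d.\tag{16}$$

From a state with $r\le r_*$, the next step freezes the chain. From a state with $r>r_*$, the next value of $r$ is at most $1+\theta+U/R$. This is uniformly bounded in probability, by (16) and because acceptance makes $U$ stochastically smaller. From a state with $r\le M$, the next step freezes the chain with probability at least $\min\{1,G(r_*/2)\Phi(r_*/2)/\Phi(M)\}$, which is bounded below uniformly in $\sigma\ge\sigma_0$.

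So every state freezes within two steps with probability at least $c$, and $K$ is uniformly bounded in probability. The initial state has $r\ge1$. By Lemma 2(a), each step produces $r\in(0,s)$ with probability at most $Cs$. With (16), all $K$ factors of $\|X_\infty\|=\prod_{k<K}R_k$ are therefore bounded away from zero in probability, uniformly in $\sigma\ge\sigma_0$. □

## 4 Discussion and conclusion

We have measured the premature convergence found in [6], for noise satisfying Assumption 1. With small steps and $\theta<1$, it only occurs at a doubly exponentially small distance. At $\theta=1$, the final distance is of order $\sigma^{2/3}$, which is $d^{-2/3}$ in the usual scaling. For $\theta>1$ and fixed dimension, no choice of $\sigma$ gains more than a bounded factor, in probability.

For fixed $\theta\in(0,1)$, the one-step event behind Proposition 1 is not what stops the algorithm. That event requires $R\le\theta/(1+\theta)$, and its exponent $1/(2(1+\theta)^2)$ exceeds $(1-\theta)^2/2$. The run ends instead through an offspring with $R$ near $\theta$, followed by a cascade of increasingly overvalued parents. Euler's product in Theorem 1 accounts for the offspring whose value is still slightly positive but which start this cascade nonetheless.

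Theorem 2 supports, for lower bounded noise, the approximation made in [2]. The two models have different long-time limits in every dimension, but their normalized rates separate only after about $1/q$ iterations.

Our results concern the scale-invariant algorithm and do not cover Gaussian noise. We have identified the rate $c_\sigma$ with that of a limit chain only in the scaling of Theorem 2. Theorems 1 and 3 suggest that the transition takes place in a window $|\theta-1|\asymp\sigma^{2/3}$, whose analysis remains open.
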